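# Near-Minimax Rates for Average Treatment Effects in Nonparametric Panel Models with Unrestricted Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to logarithmic factors and for all $N$ and $T$, the minimax error for the average effect on the treated in a nonparametric factor model. The untreated mean is smooth in a latent unit component. The time component, the distribution of the components and the propensity score are unrestricted, apart from overlap. Untreated outcomes are bounded, with jointly sub-Gaussian residuals given the components and all assignments. For a scalar unit component and one derivative, the rate is $N^{-1}+T^{-1}+N^{-1/2}T^{-1/4}$, and the lower bound already holds with i.i.d. components and a four-dimensional time component. In this case a square panel gives $N^{-3/4}$, and a long panel matches the accuracy available with observed unit components only once $T$ reaches about $N^2$. The estimator that attains the rate is not computationally efficient.

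## 1 Introduction

Athey and Imbens (2025) study panels whose untreated outcomes follow a nonparametric factor model,
$$Y_{it}(0)=g(\alpha_i,\beta_t,\varepsilon_{it}).\qquad\textbf{(NFM)}$$
The components $\alpha_i$ and $\beta_t$ are unobserved, and a binary treatment $W_{it}$ may depend on them in any way compatible with overlap. The estimand is
$$\tau=\frac1{N_1}\sum_{i,t}W_{it}\bigl(Y_{it}(1)-Y_{it}(0)\bigr),\qquad N_1=\sum_{i,t}W_{it}.\qquad\textbf{(ATT)}$$
Their argument matches units on covariances with other units. It is carried out for scalar $\alpha_i$, it uses smoothness of the conditional mean only in $\alpha_i$, and its main theorem takes $T$ to be at least of order $N^2$. It gives no rate for $\tau$.

In this paper we determine how much accuracy any method can obtain from assumptions of this kind. Suppose that $\alpha_i$ has dimension $d$ and that the conditional mean has $s$ bounded derivatives in $\alpha_i$. We assume bounded untreated outcomes, together with versions of unconfoundedness and overlap that hold jointly across cells. The minimax absolute error is then, up to powers of $\ln N$,
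$$r=\frac1N+\frac1T+N^{-s/d}+N^{-1/2}\,T^{-(2-d/s)_+/4}.\qquad\textbf{(Rate)}$$

The first two terms come from a single unusual unit or period, and the third from the distance between neighboring units. The last term is the main finding. It comes from confounding that is spread over hidden groups of units, in a way that leaves no trace of the groups in the assignments.

For $d=s=1$ the last term dominates throughout $N^{2/3}\le T\le N^2$. Thus $T\gtrsim N^2$, although not needed for consistency, is the point at which latent unit components stop costing more than logarithms in a long panel. For every $d$ and $s$, and every shape of the panel, the rate $(NT)^{-1/2}$ is missed by a polynomial factor.

## 2 Related Literature

The closest work is Deaner, Hsiang and Zeleneev (2026), who also require smoothness only in the unit component. They use the distance of Zhang, Levina and Zhu (2017), a long pre-treatment history and a smooth propensity score to obtain $\sqrt N$ inference on the effect in one period. See also Feng (2020). We pool all periods and allow any propensity score.

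A second literature concerns a common slope under two-way heterogeneity (Freeman and Weidner, 2023). Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) obtain $\sqrt{NT}$ inference. They assume smoothness in both components, for the regressor as well as the outcome, and conditions under which the components can be recovered. Optimal rates are known for linear factor models (Farias, Li and Peng, 2021; Armstrong, Weidner and Zeleneev, 2022) and for the mean matrix of a graphon (Gao, Lu and Zhou, 2015). We know of no earlier upper or lower bound that gives the last term of (Rate).

We borrow several ideas. Perturbing the outcome mean and the propensity score together goes back to Robins et al. (2009). Lemma 1 uses moment matching as in Wu and Yang (2019), and Lemma 2 is a second-moment calculation in the tradition of Banks et al. (2018). Our weights are minimax linear weights (Donoho, 1994; Armstrong and Kolesár, 2021). We compare them with inverse propensity weights as in Hirshberg and Wager (2021), through an offset process as in Liang, Rakhlin and Sridharan (2015). Pairwise comparison over a union of convex sets is due to Cai and Low (2004); see also Juditsky and Nemirovski (2020).

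## 3 Set Up

We observe $W$ and $Y$, with $Y_{it}=Y_{it}(W_{it})$, for $N\ge2$ units and $T\ge2$ periods. Set $\tau=0$ if $N_1=0$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the Frobenius norm.

Fix integers $d,s\ge1$ and numbers $\sigma\ge1$ and $\underline e\in(0,1/4]$, and put $\kappa=d/s$. Positive constants $c,C$ depend on these quantities only. Let $\mathcal F$ be the set of $C^s$ functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by one.

**Assumption 1 (Smoothness).** $Y_{it}(0)=\mu(\alpha_i,\beta_t)+\eta_{it}\in[-1,1]$, where $\alpha_i\in[0,1]^d$ and $\mu(\cdot,\beta)\in\mathcal F$ for every $\beta$.

**Assumption 2 (Unconfounded Residuals).** For every $N\times T$ matrix $v$,
$$\mathbb E\bigl[e^{\langle v,\eta\rangle}\mid(\alpha_i)_i,(\beta_t)_t,W\bigr]\le e^{\sigma^2\|v\|^2/2}.$$

**Assumption 3 (Overlap).** Order the cells by period and then by unit. The probability $e_{it}$ that $W_{it}=1$, given all components and all earlier assignments, lies in $[\underline e,1-\underline e]$.

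Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Let $\mathcal P_0\subset\mathcal P$ consist of those with three further properties:

1. The $\alpha_i$ are i.i.d., the $\beta_t$ are i.i.d. on $[0,1]^4$, the $\varepsilon_{it}$ are i.i.d. uniform on $[0,1]$, and the three collections are independent.
2. (NFM) holds for a $C^1$ function $g$ with all first derivatives bounded by 4.
3. Given the three collections, the $W_{it}$ are independent with probabilities $e(\alpha_i,\beta_t)\in[1/4,3/4]$.

The minimax error over a class is $\mathcal R(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau|$.

**Remark 1.** The class $\mathcal P$ allows arbitrarily dependent components, dependent assignments, heteroskedasticity, and autocorrelated residuals that satisfy Assumption 2. However, Assumptions 2 and 3 restrict the joint distribution of the cells, whereas Athey and Imbens state their ignorability condition one cell at a time. Our upper bound needs the joint form. Every model in $\mathcal P_0$ satisfies their model, smoothness and ignorability assumptions.

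## 4 A Lower Bound

We begin with an informal description. Divide the units into $K$ groups of size $n=N/K$. In each period, give each unit an independent shock to its propensity score. Let the untreated mean of a group be $h$ times the standardized sum of its members' shocks.

Smoothness permits $h\approx K^{-1/\kappa}$, and each unit then has a selection bias of order $h/\sqrt n$. The assignments are independent, so they say nothing about the groups. The outcomes should not reveal them either while $Th^2$ is small. Taking $h\approx T^{-1/2}$ and $K\approx T^{\kappa/2}$ gives a bias of order $\sqrt{K/(NT)}$, which is the last term of (Rate).

Two things must be proved. With i.i.d. sampling some units share a value of $\alpha_i$, and these units reveal their own bias. Lemma 1 shows that they do not reveal how many other units are biased. Lemma 2 shows that the groups are undetectable.

In all our examples $Y_{it}(1)=0$. Given the components, all assignments and untreated outcomes are independent, and $Y_{it}(0)$ has density
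$$\tfrac12\bigl(1+3\mu(\alpha_i,\beta_t)\,y\bigr)\quad\text{on }[-1,1],\qquad|\mu|\le\tfrac16.\tag{1}$$

We first ignore smoothness. Let $\Lambda$ be the law of a pair $(\bar e,\bar\mu)\in[\frac14,\frac34]\times[-\frac16,\frac16]$ with $\mathbb E\bar e=\frac12$. Define the control mean and the selection bias by
$$\mu_0=2\mathbb E[(1-\bar e)\bar\mu],\qquad b=2\mathbb E[\bar e\bar\mu]-\mu_0.$$
Put $m=\lceil\ln N\rceil$. Let $\nu_0,\nu_1$ be laws on $[0,1]$ whose moments of orders $2,\dots,m$ agree and whose means differ by $m^{-2}$. The Appendix constructs them.

For an integer $A$ and $\iota\in\{0,1\}$, define a law $Q_\iota$ for the panel as follows.

- Draw $q_1,\dots,q_A$ independently from $\nu_\iota$.
- Each unit independently picks a slot $a$ uniformly from $\{1,\dots,A\}$. It has type $a$ with probability $q_a$, and type 0 otherwise.
- Type 0 has $(e,\mu)=(\frac12,\mu_0)$ in every period. Type $a\ge1$ has $(e_{at},\mu_{at})$ in period $t$, where these pairs are i.i.d. from $\Lambda$.

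**Lemma 1.** *Suppose that $A\ge N$, that $b\ge m^3/\sqrt{NT}$, and that $N$ exceeds an absolute constant. Then every estimator satisfies*
$$\sum_{\iota=0,1}Q_\iota\Bigl(|\hat\tau-\tau|\ge\frac b{4m^2}\Bigr)\ge0.9.$$

Next we form groups of types. Let $A=Kn$. Let $z:\{1,\dots,A\}\to\{1,\dots,K\}$ be uniform among the maps that take each value $n$ times, and let $u_1,\dots,u_A$ be independent fair signs. Define
$$U_{ak}=u_a\mathbf 1\{z_a=k\}/\sqrt n,\qquad\Pi=UU^\top.$$
Then $\Pi$ is a projection of rank $K$ with diagonal entries $1/n$. For independent $\xi_t,Z_t\sim\mathcal N(0,I_A)$, put
$$X_t=\rho\,\Pi\xi_t+Z_t,\qquad\rho=\sqrt{\zeta n/T}.$$

**Lemma 2.** *Suppose that $K\ge2$, $2\le n\le T$, $K\ln(1+2K)\le T$, and $\zeta>0$ is below an absolute constant. Then the law of the $AT$ pairs $(\xi_{at},X_{at})$, averaged over $\Pi$, is within $C\sqrt\zeta$ in total variation of the product of the laws of the individual pairs.*

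The vector $\Pi\xi_t$ is constant on each of $2K$ fixed sets of types. Lemma 2 therefore lets a smooth model imitate one in which all $A$ types vary independently.

**Theorem 1.** *For all $N,T\ge2$,*
$$\mathcal R(\mathcal P)\ge c\,r\,(\ln N)^{-5/2}.$$
*If $s\ge d$, the same bound holds for $\mathcal R(\mathcal P_0)$.*

**Remark 2.** This is a worst-case bound. The models in its proof depend on $(N,T)$, have discrete component distributions, and have propensity scores that obey no uniform smoothness bound. It is not a statement about one fixed $g$ as the panel grows.

**Remark 3.** The rank condition of Athey and Imbens does not help. Add $d$ support points for $\beta_t$, and let $\mu$ be a small multiple of the $j$th coordinate of $\alpha$ at the $j$th point. The condition then holds. Giving these points arbitrarily small probability changes the law of the panel arbitrarily little.

## 5 Estimating Average Treatment Effects

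It suffices to estimate $\theta=\langle W,Y(0)\rangle$. If the $\alpha_i$ were known, we would weight the control cells so as to balance all smooth functions of $\alpha_i$ in each period. Since they are unknown, we balance for two candidate configurations at once. The result is accurate whenever either candidate is correct.

Let $\mathcal X$ be the set of configurations $x=(x_1,\dots,x_N)$ with $x_i\in\{1/N,2/N,\dots,1\}^d$. Let $\mathcal M(x)$ be the closure of the set of matrices $(f_t(x_i))_{i,t}$ with $f_1,\dots,f_T\in\mathcal F$. This set is compact, convex and symmetric. Define
$$\mathcal M(x,x')=\mathcal M(x)+\mathcal M(x'),\qquad\mathcal D=\bigcup_{x,x'\in\mathcal X}\mathcal M(x,x'),$$
$$\|D\|_{\rm c}^2=\sum_{i,t}(1-W_{it})D_{it}^2,\qquad\lambda=\min(Tr,N)\ge1.$$
The estimator has three steps, with ties broken by fixed rules.

First, choose common weights $\hat\omega$ to minimize
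$$B(\omega)=\max_{D\in\mathcal D}\bigl\{\langle W-\omega,D\rangle-\lambda\|D\|_{\rm c}^2\bigr\}\quad\text{subject to}\quad0\le\omega_{it}\le(1-W_{it})/\underline e.$$
Write $\hat B=B(\hat\omega)\ge0$.

Second, for each pair $x,x'$, let the correction $\delta^{xx'}$ minimize
$$\max_{D\in\mathcal M(x,x')}\langle W-\hat\omega-\delta,D\rangle+\frac{\|\delta\|^2}{4\lambda}\tag{2}$$
among matrices that vanish on treated cells. Put $\hat\theta_{xx'}=\langle\hat\omega+\delta^{xx'},Y\rangle$. The minimizer is unique, so $\hat\theta_{xx'}=\hat\theta_{x'x}$.

Third, let $\hat x$ minimize $\max_{x'}|\hat\theta_{xx'}-\hat\theta_{xx}|$, and set
$$\hat\tau=\frac{\langle W,Y\rangle}{N_1}-\operatorname{clip}_{[-1,1]}\Bigl(\frac{\hat\theta_{\hat x\hat x}}{N_1}\Bigr),$$
with $\hat\tau=0$ if $N_1=0$.

**Lemma 3.** *Under Assumption 3, $\mathbb E\hat B\le C\,NT\,r\,(\ln N)^2$.*

**Theorem 2.** *Under Assumptions 1–3, for all $N,T\ge2$,*
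$$\mathbb E|\hat\tau-\tau|\le C\,r\,(\ln N)^2.$$

**Remark 4.** A union bound over the $N^{dN}$ candidates multiplies sampling error by a factor of order $\sqrt{N\ln N}$. The first step ensures that only the small corrections pay this factor. All weights depend on $W$ alone, so no sample splitting is needed.

**Remark 5.** The estimator uses $d$, $s$ and $\underline e$, and it searches over all of $\mathcal X$. Its purpose is to show that the powers of $N$ and $T$ in Theorem 1 are exact.

## 6 The Shape of the Panel

For $d=s=1$, Theorems 1 and 2 apply to every class between $\mathcal P_0$ and $\mathcal P$. They give the following rates, up to powers of $\ln N$.

| Shape | Minimax error |
|---|---|
| $T\le N^{2/3}$ | $T^{-1}$ |
| $N^{2/3}\le T\le N^2$ | $N^{-1/2}T^{-1/4}$ |
| $T\ge N^2$ | $N^{-1}$ |

**Corollary 1.** *(i) Let $d=s=1$ and $T\ge N$. If the $\alpha_i$ are observed, the minimax error over $\mathcal P_0$ or $\mathcal P$ lies between $c/N$ and $C\ln N/N$. Hence, up to powers of $\ln N$, not observing them multiplies the error by $1+(N^2/T)^{1/4}$.*

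*(ii) For all $d,s$ and all $N,T\ge2$, $\mathcal R(\mathcal P)\ge c\,(NT)^{-2s/(4s+d)}(\ln N)^{-5/2}$.*

## 7 Conclusion

Smoothness in a latent unit component, with joint unconfoundedness and overlap, gives the rate $r$ up to logarithms and no more. A uniform improvement by a polynomial factor requires further assumptions, for example on the propensity score or on the time component. We leave open the rate for time components of dimension below four, the exact logarithmic factors, and whether a polynomial-time estimator attains $r$.

## Appendix: Proofs and Additional Results

**Proof of Lemma 1.** By Markov's inequality for polynomials, the functional $P\mapsto P'(0)$ has norm exactly $2m^2$ on polynomials of degree at most $m$ with the supremum norm on $[0,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation $2m^2$. This measure has first moment one, and its moments of orders $0,2,\dots,m$ vanish. Its positive and negative parts, divided by $m^2$, are $\nu_1$ and $\nu_0$.

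The probability that some slot holds more than $m$ units is at most
$$A\binom N{m+1}A^{-m-1}\le\frac N{(m+1)!}=o(1).$$
Condition on slot choices for which this does not happen. Let $S_a$ be the set of units of type $a$ if there are at least two, and let $S_a=\emptyset$ otherwise. If slot $a$ holds $n_a\le m$ units, a subset $S$ of them with $|S|\ge2$ has probability
$$\int q^{|S|}(1-q)^{n_a-|S|}\,d\nu_\iota(q).$$
This involves only moments of orders $2,\dots,m$. So the independent sets $S_a$ have the same laws under both hypotheses.

A unit that is alone in its type is treated with probability $1/2$, independently over time and of the other units. Because (1) is affine in $\mu$, its control outcomes have density (1) with mean $\mu_0$. Its observed data are therefore distributed exactly as for type 0. Consequently the law of $(W,Y)$ given the $S_a$ does not depend on $\iota$, and the two unconditional laws differ by $o(1)$ in total variation.

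Let $\phi$ be the fraction of units of nonzero type. It has mean $\phi_\iota=\int q\,d\nu_\iota$ and variance at most $1/A+1/N$. Condition on the types, with at most $m$ units of each nonzero type. Then
$$\sum_{i,t}W_{it}\bigl(Y_{it}(0)-\mu_0-b\phi\bigr)$$
has mean zero. Its variance is at most $4mNT$, because each term is bounded by 2 and is independent of all but at most $m$ terms. Likewise $N_1$ has mean $NT/2$ and variance at most $mNT$. By Chebyshev's inequality, uniformly in $T$, $A$ and $\Lambda$,
$$\tau=-\mu_0-b\phi_\iota+O_p\Bigl(bN^{-1/2}+\sqrt{m/(NT)}\Bigr)=-\mu_0-b\phi_\iota+o_p(b/m^2).$$

The two centers are $b/m^2$ apart. Except with probability $o(1)$, an error below $b/(4m^2)$ puts $\hat\tau$ strictly closer to the correct center. The two laws of $\hat\tau$ differ by $o(1)$, so the two error probabilities sum to at least $1-o(1)$. $\square$

**Proof of Lemma 2.** Put
$$p=1/n,\qquad\bar\Pi=\Pi-pI,\qquad\Gamma=\begin{pmatrix}0&\rho\\\rho&\rho^2\end{pmatrix}.$$
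Given $\Pi$, the vector $(\xi_t,X_t)$ is normal with covariance $I+\Gamma\otimes\Pi$. Under the product law its covariance is $I+p\,\Gamma\otimes I$.

We may assume $\rho\le1/8$. The eigenvalues of $\Gamma$ are then at most $2\rho$ in modulus. Diagonalizing $\Gamma$ and rescaling makes the product law standard normal. It turns the other law into two independent blocks with covariances $I+\gamma_j\bar\Pi$, where $|\gamma_j|\le4\rho$ for $j=1,2$.

For centered normal densities and symmetric $E,E'$ of operator norm below one, direct integration gives
$$\int\frac{\varphi_{I+E}\,\varphi_{I+E'}}{\varphi_I}=\det(I-EE')^{-1/2}.$$
With primes denoting an independent copy of $(z,u)$, the chi-square divergence therefore satisfies
$$1+\chi^2=\mathbb E\prod_{j=1,2}\det\bigl(I-\gamma_j^2\,\bar\Pi\bar\Pi'\bigr)^{-T/2}.\tag{A1}$$

*Bounding the determinant.* Let $V=nU^\top U'$. Its entry $V_{kl}$ is the sum of the independent signs $u_au_a'$ over the $n_{kl}$ types with $(z_a,z_a')=(k,l)$. Put $S=\|V\|^2-A$. Let $1\ge c_1\ge\dots\ge c_K$ be the singular values of $V/n$. Then
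$$\sum_kc_k^2=Kp+S/n^2,\qquad\operatorname{tr}(\bar\Pi\bar\Pi')=S/n^2.$$

Since $A\ge2K$, the principal-angle decomposition splits $\mathbb R^A$ into $K$ orthogonal planes, invariant under both projections, and a subspace on which both vanish. On plane $k$ the projections have rank one, and their product has trace $c_k^2$. There $\bar\Pi\bar\Pi'$ has trace $c_k^2-2p(1-p)$ and determinant $p^2(1-p)^2$.

The squared moduli of its two eigenvalues thus sum to at most $c_k^4+6p^2$, whether they are real or complex. The remaining $A-2K$ eigenvalues equal $p^2$. Summing over all eigenvalues $\vartheta$,
$$\sum|\vartheta|^2\le\sum_kc_k^4+7Kp^2\le\frac{|S|}{n^2}+\frac K{n^2}\Bigl(7+\frac{\|V\|_{\rm op}^2}n\Bigr),$$
where we used $\sum_kc_k^4\le c_1^2(Kp+S/n^2)$.

Now use $|\ln(1-w)+w|\le|w|^2$ for $|w|\le1/2$, and $\gamma_j^2\le16\zeta n/T\le1/4$. Then (A1) gives
$$1+\chi^2\le\mathbb E\,e^{C\zeta\,\Xi},\qquad\Xi=\frac{|S|}n+\frac KT\Bigl(1+\frac{\|V\|_{\rm op}^2}n\Bigr).$$
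It suffices to show that $\mathbb Ee^{c\,\Xi}\le C$ for absolute constants. Jensen's inequality then gives $\chi^2\le C\zeta$ for small $\zeta$, and total variation is at most $\sqrt{\chi^2}$. By Cauchy–Schwarz we may treat the two terms of $\Xi$ separately.

*The first term.* Given $z,z'$, the sum $S=\sum_{k,l}(V_{kl}^2-n_{kl})$ has independent centered terms. A term vanishes if $n_{kl}\le1$. Otherwise it has sub-exponential norm at most $Cn_{kl}\le Cn$. The standard moment generating function bound (Vershynin, 2018, Section 2.7) gives, for a small absolute $c$,
$$\mathbb E\bigl[e^{c|S|/n}\mid z,z'\bigr]\le2\exp\Bigl(\tfrac12\sum_kF_k\Bigr),\qquad F_k=n^{-2}\sum_ln_{kl}(n_{kl}-1)\in[0,1].$$

Fix $z$ and at most $\lceil K/2\rceil$ of its groups. Reveal $z'$ on these groups, one group at a time. Before each step at least $A/2$ types remain unrevealed. Two given types in the next group therefore receive the same label with conditional probability at most $n/(A/2)=2/K$. Hence
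$$\mathbb E[e^{F_k}\mid\text{past}]\le1+2\,\mathbb E[F_k\mid\text{past}]\le1+4/K.$$
The exponential moment of $\sum F_k$ over these groups is at most $e^4$. Applying Cauchy–Schwarz to two halves of the groups gives $\mathbb E\exp(\frac12\sum_kF_k)\le e^4$.

*The second term.* Tropp (2012, Theorem 1.5) shows that a sum of fixed $K\times K$ matrices $E_a$ with independent fair signs has operator norm at least $y$ with probability at most $2Ke^{-y^2/(2v)}$. Here $v$ is the larger of $\|\sum E_aE_a^\top\|_{\rm op}$ and $\|\sum E_a^\top E_a\|_{\rm op}$.

Given $z,z'$, the matrix $V$ is such a sum, with $v=n$. Integrating the tail gives $\mathbb E\exp(\|V\|_{\rm op}^2/(4n))\le1+2K$. By Jensen's inequality,
$$\mathbb E\exp\Bigl(\frac KT\cdot\frac{\|V\|_{\rm op}^2}{4n}\Bigr)\le(1+2K)^{K/T}\le e.\qquad\square$$

**Lemma A1.** *There is $c_0>0$ with the following property. For all integers $K,L\ge1$ there are disjoint cubes $I_1,\dots,I_K\subset[0,1]^d$ and points $\beta^1,\dots,\beta^L\in[0,1]^4$ such that any array with*
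$$|y_{kl}|\le c_0\min(K^{-1/\kappa},L^{-1/4})$$
*can be written as $y_{kl}=\mu(\alpha,\beta^l)$ for all $\alpha\in I_k$. Here $|\mu|\le1/6$ and $\mu(\cdot,\beta)\in\mathcal F$, and (1) is generated by a $C^1$ function $g$ with first derivatives bounded by 4.*

**Proof.** Take grids with spacings of order $K^{-1/d}$ and $L^{-1/4}$. In each cell put a rescaled smooth bump that equals one on a central cube. Let $\mu$ be the sum over $k,l$ of $y_{kl}$ times the product of the corresponding bumps.

The supports are disjoint. The derivatives in $\alpha$ up to order $s$ are therefore at most $C\max|y_{kl}|K^{s/d}$, and the first derivatives in $\beta$ are at most $C\max|y_{kl}|L^{1/4}$. For small $c_0$ these are at most one, and $|\mu|\le1/6$.

Let $g$ be the quantile function of (1), evaluated at $\varepsilon$. The density is at least $1/4$, so the derivatives of the quantile function in $\varepsilon$ and $\mu$ are bounded by 4 and 3. $\square$

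**Lemma A2.** *$\mathcal R(\mathcal P_0)\ge c(1/N+1/T)$. The bound $c/N$ holds even if the $\alpha_i$ are observed.*

**Proof.** Let each unit be rare with probability $1/N$, and let each period carry a fair sign $v_t$. In model 0, $(e,\mu)=(\frac12,0)$ everywhere. Model 1 differs only for rare units, which have
$$e=\tfrac12+\tfrac14v_t,\qquad\mu=c_1\bigl(v_t+\tfrac12\bigr).$$
For small $c_1>0$, both models are in $\mathcal P_0$ by Lemma A1. In model 1 a rare unit has mean untreated outcome 0 in its control periods and $c_1$ in its treated periods.

With probability at least $1/3$ there is exactly one rare unit, say $i$. Given such unit components, $(W,Y)$ has the same law in both models. The conditional mean of $\tau$, given the unit components and $(W,Y)$, is zero in model 0 and $-c_1\sum_tW_{it}/N_1$ in model 1. By symmetry the ratio has expectation $\Pr(N_1>0)/N\ge1/(2N)$.

By Jensen's inequality and the triangle inequality, the two risks sum to at least $c_1/(6N)$. Exchanging units and periods gives $c/T$. $\square$

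**Proof of Theorem 1.** It suffices to treat the largest of the four terms of $r$. Lemma A2 covers the first two. It also covers bounded $N$, because $r\le4$, so we take $N$ large. The third term is at most the first if $\kappa\le1$, and the fourth is at most the third if $\kappa\ge2$. Two cases remain.

*Case 1: $\kappa>1$ and the third term is largest.* Take $A=N$ and $b=c_0(N+1)^{-1/\kappa}$. Let $(\bar e,\bar\mu)=(\frac12+\frac14v,\,bv)$ for a fair sign $v$. The selection bias is then $b$.

Put each type in its own cube, and let $\beta_t$ be the vector of the $A$ signs in period $t$. Lemma A1 with $L=1$, applied to each value of $\beta_t$, shows that each $Q_\iota$ is a mixture of models in $\mathcal P$.

Since $T\ge N^{1/\kappa}$, we have $b\sqrt{NT}\ge cN^{(1-1/\kappa)/2}\ge m^3$. Lemma 1 gives $\mathcal R(\mathcal P)\ge cN^{-1/\kappa}/m^2$.

*Case 2: $\kappa<2$ and the fourth term is largest.* Comparison with the second and third terms gives $T^{\kappa/2}\le N\le T^{1+\kappa/2}$. Set
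$$K=\lceil T^{\kappa/2}\rceil,\qquad n=\max\{2,\lceil N/K\rceil\},\qquad A=Kn.$$
Then $A\ge N$ and $n\le2N/K$, and the conditions of Lemma 2 hold for large $N$. With $\Phi$ the standard normal distribution function, define
$$f_t=\frac{\rho\,\Pi\xi_t}{\sqrt m},\qquad e_{at}=\frac12+\frac{\operatorname{sign}\xi_{at}}4,\qquad\mu_{at}=\frac{2\Phi(f_{at})-1}6.\tag{A2}$$

Given $\Pi$, the pair $(\xi_{at},f_{at})$ is normal with variances 1 and $h^2=\zeta/(mT)$ and correlation $n^{-1/2}$. So the law $\Lambda$ of $(e_{at},\mu_{at})$ does not depend on $a$, $t$ or $\Pi$. For an independent standard normal $Z$, the arcsine formula gives
$$b=\tfrac16\,\mathbb E\bigl[\operatorname{sign}(\xi_{at})\operatorname{sign}(f_{at}+Z)\bigr]=\frac1{3\pi}\arcsin\frac h{\sqrt{n(1+h^2)}}\ge c\sqrt{\frac{\zeta K}{mNT}}.\tag{A3}$$
Because $K$ is at least a positive power of $N$, Lemma 1 applies to this $\Lambda$ for fixed $\zeta$ and large $N$.

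Define $P_\iota$ like $Q_\iota$, but with the dependent pairs (A2), drawn independently of the types. We compare the laws of the complete panel $(W,Y(0))$. Condition on types with at most $m$ units of each nonzero type, and generate the panel from $(\xi,X)$ as follows.

- Draw the assignments using $e_{at}$, and generate the units of type 0 directly.
- For each $(a,t)$, draw fresh standard normals $Z_1',\dots,Z_m'$ with average $\bar Z'$. Form $X_{at}/\sqrt m+Z_j'-\bar Z'$ for $j\le m$. Given $(\xi,f)$, these are independent $\mathcal N(f_{at},1)$ variables.
- Give one of them to each unit of type $a$. According to its sign, draw $Y_{it}(0)$ from the density $(1\pm y/2)/2$.

The resulting outcome has density (1) with mean $\mu_{at}$. The procedure does not use $\Pi$. It produces $P_\iota$ from the first law in Lemma 2 and $Q_\iota$ from the product law. So the laws of $(W,Y(0))$ under $P_\iota$ and $Q_\iota$ differ by at most $C\sqrt\zeta+o(1)$.

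It remains to place the construction in $\mathcal P_0$. We have $f_{at}=h\,u_aG_{z_a,t}$, where $G_t=U^\top\xi_t\sim\mathcal N(0,I_K)$. We make two changes.

First, truncate each $G_{kt}$ at $\pm3\sqrt{\ln T}$, leaving $\mu_0$ unchanged. This alters the panel with probability at most $2KT\cdot T^{-9/2}=o(1)$. Since $\ln T\le Cm$, all means are now at most $C\sqrt{\zeta/T}$ in absolute value.

Second, draw $L=100T^2$ independent standard normal vectors in advance. Attach them to the points $\beta^1,\dots,\beta^L$ of Lemma A1. Let the $\beta_t$ be i.i.d. uniform on these points, and let $\xi_t$ be the attached vector. With probability at least $0.99$ the $\beta_t$ are distinct, and given this event the $\xi_t$ are i.i.d. as before.

The mean of type $a\ge1$ depends on $a$ only through $(z_a,u_a)$. Use one cube for each of these $2K$ values and one for type 0. Place the types at distinct points of their cubes, so that $e$ can be prescribed separately for each. Since
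$$\min\{(2K+1)^{-1/\kappa},L^{-1/4}\}\ge cT^{-1/2},$$
Lemma A1 applies when $\zeta$ is a small constant. Given the $q_a$, $(z,u)$ and the $L$ vectors, the model is then in $\mathcal P_0$.

For small $\zeta$ and large $N$, we have obtained two mixtures of models in $\mathcal P_0$ whose laws of $(W,Y(0))$ are within $0.1$ of those under $Q_0$ and $Q_1$. The error $\hat\tau-\tau$ is a function of $(W,Y(0))$. By Lemma 1, it is at least $b/(4m^2)$ in absolute value with probability at least $0.35$ under one of the mixtures. Now (A3) gives
$$\mathcal R(\mathcal P_0)\ge c\,m^{-5/2}N^{-1/2}T^{-(2-\kappa)/4}.$$
If $s\ge d$, Case 1 does not arise, so the whole bound holds over $\mathcal P_0$. $\square$

**Proof of Lemma 3.** Put $o_{it}=e_{it}/(1-e_{it})$ and $\omega^*_{it}=(1-W_{it})o_{it}$. These weights satisfy the constraint, so $\hat B\le B(\omega^*)$. Let $R=W-\omega^*$ and $C_0=2/\underline e^2$.

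*An exponential inequality.* Let $|y|\le1/C_0$, and condition on the components and earlier assignments. Using $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathbb E\,e^{yR_{it}-C_0y^2(1-W_{it})}\le1+(1-e_{it})\,y^2\bigl\{o_{it}+(1+o_{it})^2-C_0\bigr\}\le1.$$
Let $\mathcal N$ be a finite set of fixed matrices with entries bounded by $u$, and let $0<\gamma\le1/(C_0u)$. Iterating over the cells, summing over $\mathcal N$ and applying Jensen's inequality gives
$$\mathbb E\max_{\Delta\in\mathcal N}\bigl\{\langle R,\Delta\rangle-C_0\gamma\|\Delta\|_{\rm c}^2\bigr\}\le\frac{\ln|\mathcal N|}\gamma.\tag{A4}$$

*Chaining.* The class $\mathcal F$ has a supremum-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-\kappa}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By approximating $2T$ functions and rounding $2N$ positions, we obtain for each $j\ge1$ an entrywise $2^{-j}$-net of $\mathcal D$ with log-cardinality at most $C(T2^{j\kappa}+Nj)$.

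For $D\in\mathcal D$, take a nearest net element and set to zero its entries of modulus at most $2\cdot2^{-j}$. Call the result $D^j$, and put $D^0=0$. Then $|D_{it}-D^j_{it}|\le3\cdot2^{-j}$.

The increment $\Delta^j=D^j-D^{j-1}$ has entries bounded by $u_j=9\cdot2^{-j}$, and it vanishes wherever $|D_{it}|\le2^{-j}$. Summing a geometric series in each cell gives
$$\sum_j\|\Delta^j\|_{\rm c}^2\le108\,\|D\|_{\rm c}^2.$$
Also, $\Delta^j$ ranges over a fixed set of log-cardinality at most $H_j=C(T2^{j\kappa}+Nj)$.

Take $J=\lceil\kappa^{-1}\log_2N\rceil$. Then $|\langle R,D-D^J\rangle|\le CNTr$, and so
$$\mathbb E\hat B\le CNTr+\sum_{j=1}^JE_j,\qquad E_j=\mathbb E\max_{\Delta^j}\Bigl\{\langle R,\Delta^j\rangle-\frac\lambda{108}\|\Delta^j\|_{\rm c}^2\Bigr\}.$$
Apply (A4) twice. First take $\gamma=\min\{\lambda/(108C_0),\,1/(C_0u_j)\}$. Then take $\gamma=\min\{2^j\sqrt{H_j/(NT)},\,1/(C_0u_j)\}$ and use $\|\Delta^j\|_{\rm c}^2\le NTu_j^2$. The smaller of the two bounds gives
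$$E_j\le C\,2^{-j}H_j+C\min\bigl\{H_j/\lambda,\ 2^{-j}\sqrt{NTH_j}\bigr\}.\tag{A5}$$

*Summing the levels.* Since $2^{j\kappa}\le CN$ for $j\le J$,
$$2^{-j}H_j\le C(T+TN^{1-1/\kappa}+N)\le CNTr.$$
If $Nj\ge T2^{j\kappa}$, the minimum in (A5) is at most $CNj\le CjNTr$. Otherwise it is at most
$$C\min\bigl\{2^{j\kappa}/r+T,\ \ T\sqrt N\,2^{j(\kappa/2-1)}\bigr\}.$$
This is at most $CNTr$ in each of three cases:

- If $\kappa\ge2$, the second expression is at most $CTN^{1-1/\kappa}$.
- If $\kappa<2$ and $2^j\ge\sqrt T$, the second expression is at most $NT\cdot N^{-1/2}T^{-(2-\kappa)/4}$.
- If $\kappa<2$ and $2^j<\sqrt T$, use the first expression and $2^{j\kappa}\le T^{\kappa/2}\le NTr^2$.

Hence $E_j\le CjNTr$. Summing over $j\le J\le C\ln N$ completes the proof. $\square$

**Proof of Theorem 2.** The set $\mathcal M(x,x')$ is compact and convex, so the minimax theorem applies to (2). The minimum value is
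$$\max_{D\in\mathcal M(x,x')}\bigl\{\langle W-\hat\omega,D\rangle-\lambda\|D\|_{\rm c}^2\bigr\}\le\hat B.$$
Both terms of (2) are nonnegative, and $\mathcal M(x)$ is a symmetric subset of $\mathcal M(x,x')$. Therefore
$$\|\delta^{xx'}\|\le2\sqrt{\lambda\hat B},\qquad|\langle W-\hat\omega-\delta^{xx'},D\rangle|\le\hat B\quad\text{for all }D\in\mathcal M(x).\tag{A6}$$

Round the true unit components to $x^*\in\mathcal X$. Put $M_{it}=\mu(\alpha_i,\beta_t)$ and $M^*_{it}=\mu(x_i^*,\beta_t)$. Then $M^*\in\mathcal M(x^*)$ and $|M_{it}-M^*_{it}|\le d/N$. With $\delta=\delta^{x^*x'}$,
$$\theta-\hat\theta_{x^*x'}=\langle W-\hat\omega-\delta,M^*\rangle+\langle W-\hat\omega-\delta,M-M^*\rangle+\langle W-\hat\omega,\eta\rangle-\langle\delta,\eta\rangle.\tag{A7}$$

By (A6), the first term is at most $\hat B$ in absolute value. The second is at most
$$\frac dN\Bigl(\frac{NT}{\underline e}+2\sqrt{NT\lambda\hat B}\Bigr)\le C(T+\hat B),$$
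because $\lambda\le N$.

For the last two terms, condition on the components and $W$. This fixes $x^*$ and all weights. By Assumption 2, the third term has expected absolute value at most $C\sqrt{NT}\le CNTr$. The sub-Gaussian maximal inequality bounds the expected maximum over $x'$ of the absolute value of the fourth by
$$2\sigma\sqrt{\lambda\hat B}\,\sqrt{2\ln(2N^{dN})}\le C(\hat B+\lambda N\ln N).$$
Let $\mathcal E=\max_{x'}|\theta-\hat\theta_{x^*x'}|$. Since $\lambda\le Tr$, Lemma 3 gives $\mathbb E\mathcal E\le CNTr(\ln N)^2$.

The criterion in the third step is at most $2\mathcal E$ at $x^*$, and hence also at $\hat x$. By symmetry of $\hat\theta_{xx'}$,
$$|\hat\theta_{\hat x\hat x}-\theta|\le|\hat\theta_{\hat x\hat x}-\hat\theta_{\hat xx^*}|+|\hat\theta_{x^*\hat x}-\theta|\le3\mathcal E.$$
Thus $|\hat\tau-\tau|\le\min(2,3\mathcal E/N_1)$. Finally, $\sum_{i,t}(W_{it}-e_{it})$ is a sum of bounded martingale differences, so Chebyshev's inequality gives $\Pr(N_1<\underline eNT/2)\le C/(NT)$. The theorem follows. $\square$

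**Proof of Corollary 1.** (i) The lower bound is Lemma A2. For the upper bound, $x^*$ is known, so we use $\hat\theta_{x^*x^*}$ with $\lambda=N$. For $\kappa=1$ and $T\ge N$, (A5) gives $E_j\le CT$, and the chaining remainder is also at most $CT$. Hence $\mathbb E\hat B\le CT\ln N$.

No maximum over $x'$ is now needed in (A7). Its last term has conditional expected absolute value at most $C\sqrt{N\hat B}\le C(T+\hat B)$, and the other terms obey the same bound. Dividing by $N_1$ as above gives $C\ln N/N$. Comparison with Theorems 1 and 2 gives the stated ratio.

(ii) If $\kappa<2$, the geometric mean of the fourth and second terms of $r$, with weights $4/(4+\kappa)$ and $\kappa/(4+\kappa)$, equals $(NT)^{-2/(4+\kappa)}$. If $\kappa\ge2$, a weighted geometric mean of the third and second terms equals $(NT)^{-1/(1+\kappa)}$, which is at least as large. Apply Theorem 1. $\square$
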